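\documentclass[3p,11pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{The fastest decay of the autocorrelation in CARMA(p,q)-Hawkes
and other linear Hawkes models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The CARMA(p,q)-Hawkes model was designed to produce autocorrelation functions
that the exponential kernel cannot. We show that in one direction the exponential
kernel cannot be improved on. Consider all stationary univariate linear Hawkes
processes with a non-negative kernel whose counts on intervals of equal length
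have lag-one autocorrelation $r$. At every lag $d>K/\sqrt{1-r}$, where $K$ is an
absolute constant, the infimum of their autocorrelations is exactly
$re^{-x(d-1)}$, where $x>0$ solves $(1-e^{-x})^2=2r(x-1+e^{-x})$. Exponential
kernels approach this value. At all lags we prove an explicit lower bound with
the same rate. For a prescribed positive decay rate we also find the sharp upper
bound at every lag, and it is again approached by exponential kernels. The
proofs rest on the fact that the covariance measure remains positive definite
when its exponential decay is divided out.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The self-exciting process of \cite{hawkes1971} is often fitted and assessed
through the autocorrelation function $\rho(d)$ of the numbers of events in
consecutive intervals of equal length. For the exponential kernel this function
was computed by \cite{dafonseca2014}, and it is geometric in the lag $d\geq1$.
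Since many data sets behave differently, \cite{mercuri2022} let the intensity
follow a Continuous Time Autoregressive Moving Average (CARMA) equation. They
obtain $\rho$ in closed form, exhibit a non-monotonic example, and estimate the
parameters by matching $\rho$ to the data. This raises the question of how much
freedom is gained by increasing the orders $p$ and $q$, or by allowing an
arbitrary non-negative kernel.

The second-order theory for general kernels is well developed.
\cite{hillairet2023} give explicit formulas for the correlations.
\cite{bacry2016} recover the kernel from the mean and the full covariance density
through a Wiener--Hopf equation. Counts on a fixed grid do not reveal this
density, because they mix all the frequencies that differ by a multiple of the
sampling frequency; \cite{cheysson2022} compute the resulting aliased spectrum.
The closest inequality we know that holds for all kernels is due to
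\cite{hardiman2014}, who bound the branching ratio from below in terms of the
mean and the variance of the counts (see \citealt{herrera2026} for the minimax
analysis of the associated estimator). We are not aware of an earlier positive
lower bound on $\rho(d)$ at all lags in terms of $\rho(1)$ alone, or of a sharp
relation between $\rho(1)$ and the decay rate.

In this paper we prove such results for stationary univariate linear Hawkes
processes with a non-negative kernel. They are expressed through the function
\begin{equation}
R(y):=\frac{(1-e^{-y})^2}{2(y-1+e^{-y})},\qquad y>0,
\label{R}
\end{equation}
which decreases from $1$ to $0$. If $\rho$ decays at the exponential rate $y>0$,
then
\begin{equation*}
\rho(d)\leq R(y)e^{-y(d-1)}\qquad\text{for all }d\geq1.
\end{equation*}
In the other direction, if $\rho(1)=r$ and $x=R^{-1}(r)$, then
\begin{align*}
\rho(d)&\geq\bigl(1-\sqrt{1-r}\bigr)e^{-x(d+1)}&&\text{for all }d\geq1,\\
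\rho(d)&\geq re^{-x(d-1)}&&\text{for all }d>K/\sqrt{1-r},
\end{align*}
where $K$ is an absolute constant. The first and the third bound are best
possible, and exponential kernels approach them. We do not know whether the third
bound also holds at the remaining lags, and the value of $K$ given by our proof
is large.

Thus, once $\rho(1)$ is fixed, higher orders cannot bring the autocorrelation at
a long lag below the infimum for $p=1$. We also show that they can raise it, at
any given lag $d\geq2$, arbitrarily close to one. The lower bound excludes simple
shapes. For instance, there is a L\'evy-driven CAR(2) process with $\rho(1)=0.99$
and $\rho(32)<0.07$, whereas in our class $\rho(1)=0.99$ forces $\rho(32)>0.54$.

The main step is to show that the covariance measure, multiplied by $e^{y|s|}$,
is still positive definite. Linear inequalities for $\rho$ then only have to be
checked on damped cosines, for which aliasing can be handled by direct
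computation. The tools for this step are classical. We approximate the kernel by
that of an autoregression with non-negative coefficients, as in
\cite{kirchner2016}, and apply the Durbin--Levinson recursion and the algorithm
of \cite{schur1917}. Accounts of both are given by \cite{simon2005} and
\cite{bingham2012}, and \cite{aigner2022} use the former for the prediction of
point processes. We derive the identities that we need.

Section \ref{sec:hawkes} collects the second-order properties of the Hawkes
process. Section \ref{sec:lattice} treats kernels on a lattice and proves the
positive definiteness. Section \ref{sec:bounds} contains the bounds and their
sharpness, Section \ref{sec:appl} gives two applications, and Section
\ref{sec:concl} states what is left open. The computations for damped cosines
are in \ref{app}.

\section{The Hawkes process and its autocorrelation}
\label{sec:hawkes}

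\begin{assumption}
\label{ass}
Throughout, a Hawkes process is a stationary point process $N$ on $\mathbb{R}$
with intensity
\begin{equation*}
\lambda_t=\mu+\int_{(-\infty,t)}h(t-s)\,\dd N_s,
\end{equation*}
where $\mu>0$, the kernel $h$ is non-negative and measurable, and the branching
ratio $\eta:=\int_0^\infty h(s)\,\dd s$ lies in $(0,1)$.
\end{assumption}

The CARMA(p,q)-Hawkes process corresponds to
$h(t)=\mathbf{b}^\top e^{\mathbf{A}t}\mathbf{e}$, with $\mathbf{A}$ a companion
matrix. Equivalently, the Laplace transform of $h$ is the ratio of a polynomial
of degree $q$ to one of degree $p>q$. We study
\begin{equation*}
\rho(d):=\mathrm{Corr}\bigl(N(0,1],\,N(d,d+1]\bigr),\qquad d=1,2,\ldots
\end{equation*}
Intervals of any other length $\tau$ are covered by replacing $h$ with
$\tau h(\tau\,\cdot)$, which changes neither $\eta$ nor the orders $p$ and $q$.

\subsection{The covariance measure}

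It is convenient to allow kernels with atoms.

\begin{definition}
A kernel measure is a non-negative measure $H$ on $(0,\infty)$ of total mass less
than one. It is a lattice kernel if $H=\sum_{j=1}^m h_j\delta_{j/n}$ for some
integers $m,n\geq1$. With $H$ we associate
\begin{equation*}
U:=\sum_{k\geq0}H^{*k},\qquad c:=U*\check U,\qquad
C_\ell(t):=\int(\ell-|t-s|)_+\,c(\dd s),\qquad
\rho(t):=\frac{C_1(t)}{C_1(0)},
\end{equation*}
where $\check U$ is the reflection of $U$, $\ell>0$ and $t\in\mathbb{R}$.
\end{definition}

The measure $c$ is finite, even and non-negative. Its Fourier transform is
$f:=|1-\widehat H|^{-2}\geq1/4$. If $H(\dd s)=h(s)\dd s$, the covariance measure
of $N$ is $\mu(1-\eta)^{-1}c$; see \cite{hawkes1971} and
\citet[Example 8.2(e)]{daley2003}. Hence
\begin{equation}
\mathrm{Cov}\bigl(N(0,\ell],N(t,t+\ell]\bigr)=\frac{\mu}{1-\eta}\,C_\ell(t),
\label{cov}
\end{equation}
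and the two definitions of $\rho$ agree.

We use three facts. First, $c-H*c=\check U$ is carried by $(-\infty,0]$, so that
\begin{equation}
\rho(t)=\int\rho(t-s)\,H(\dd s),\qquad t\geq1.
\label{YW}
\end{equation}
Second, Fourier inversion gives
\begin{equation}
C_\ell(0)-C_\ell(t)=\frac4\pi\int_{\mathbb{R}}
\frac{\sin^2(\ell\omega/2)\sin^2(t\omega/2)}{\omega^2}f(\omega)\,\dd\omega.
\label{fourier}
\end{equation}
Third, if kernel measures $H_n$ converge weakly to a kernel measure $H$, then
$c_n\to c$ weakly by L\'evy's continuity theorem, and $\rho_n\to\rho$ pointwise.
This applies to the \emph{lattice approximations} of $H$, obtained by restricting
$H$ to $(0,n]$ and taking the image under $s\mapsto\lceil ns\rceil/n$.

For a Hawkes process we have $0<\rho(1)<1$. The upper bound follows from
\eqref{fourier}, and the lower bound holds because $c\geq H*\check H$ charges
$(0,1)$. We define the \emph{decay rate} as
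\begin{equation*}
y^*:=\max\Bigl\{y\geq0:\int_0^\infty e^{ys}h(s)\,\dd s\leq1\Bigr\}.
\end{equation*}
To justify the name, note that for $y\geq0$ the sum
$\sum_{d\in\mathbb{Z}}e^{yd}C_1(d)$ lies within a factor $e^y$ of
$\int e^{ys}c(\dd s)$. This integral is finite exactly when
$\int e^{ys}h(s)\dd s<1$. Therefore
$\limsup_{d\to\infty}d^{-1}\log\rho(d)=-y^*$.

\subsection{The exponential kernel}

Let $y,\alpha>0$ and $h(t)=\alpha e^{-(\alpha+y)t}$, so that $y^*=y$. Then
$U=\delta_0+\alpha e^{-ys}\mathbf{1}_{\{s>0\}}\dd s$ and
$c=\delta_0+\gamma e^{-y|s|}\dd s$, with $\gamma=\alpha+\alpha^2/(2y)$. This gives
the formula of \cite{dafonseca2014} in the form
\begin{equation}
\rho(d)=\frac{\gamma(1-e^{-y})^2}{y^2+2\gamma(y-1+e^{-y})}\,e^{-y(d-1)},
\qquad d\geq1.
\label{expacf}
\end{equation}
As $\alpha$ runs through $(0,\infty)$ with $y$ fixed, $\rho(1)$ runs through
$(0,R(y))$.

\begin{lemma}
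\label{lem:R}
The function $\phi:=1/R$ satisfies $\phi(0+)=1$, $\phi'(0+)=2/3$ and
$2/3\leq\phi'\leq2$. In particular $R$ is a decreasing bijection from
$(0,\infty)$ to $(0,1)$, and $x=R^{-1}(r)$ satisfies
\begin{equation}
\frac{1-r}{2r}\leq x\leq\frac{3(1-r)}{2r}.
\label{xr}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=1-e^{-y}$. Then $\phi=2(y-a)/a^2$ and $y-a=\sum_{k\geq2}a^k/k$. Hence
$\phi(0+)=1$ and
\begin{equation*}
\phi'(y)=\frac2a-\frac{4(1-a)(y-a)}{a^3}
=2-4(1-a)\sum_{k\geq0}\frac{a^k}{k+3}.
\end{equation*}
The subtracted term lies in $(0,4/3]$ and tends to $4/3$ as $y\to0$.
\end{proof}

\section{Lattice kernels and positive definiteness}
\label{sec:lattice}

\subsection{Reduction of the support}

Let $H=\sum_{j=1}^mh_j\delta_{j/n}$ be a lattice kernel and put
$c_j:=c(\{j/n\})$. We run the Durbin--Levinson recursion backwards. Starting from
$h^{(m)}_j:=h_j$, define for $k=m,\ldots,1$
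\begin{equation*}
\alpha_k:=h^{(k)}_k,\qquad
h^{(k-1)}_j:=\frac{h^{(k)}_j+\alpha_kh^{(k)}_{k-j}}{1-\alpha_k^2},
\quad 1\leq j\leq k-1.
\end{equation*}
For $0\leq k\leq m$ define the total mass and the residuals
\begin{equation*}
\eta_k:=\sum_{j=1}^kh^{(k)}_j,\qquad
e^{(k)}_j:=c_j-\sum_{l=1}^kh^{(k)}_lc_{j-l},\quad j\in\mathbb{Z}.
\end{equation*}

\begin{lemma}
\label{lem:levinson}
For $0\leq k\leq m$ we have $h^{(k)}_j\geq0$ and $\eta_k<1$. The residuals
$e^{(k)}_j$ are non-negative, and they vanish for $1\leq j\leq k$. For $k\geq1$,
\begin{equation}
(1-\alpha_k^2)\,e^{(k-1)}_j=e^{(k)}_j+\alpha_ke^{(k)}_{k-j},
\qquad j\in\mathbb{Z}.
\label{resid}
\end{equation}
\end{lemma}

\begin{proof}
If $h^{(k)}\geq0$ and $\eta_k<1$, then $0\leq\alpha_k<1$, $h^{(k-1)}\geq0$ and
$\eta_{k-1}=(\eta_k-\alpha_k)/(1-\alpha_k)<1$. Since $(c_j)$ is even,
\begin{equation*}
e^{(k)}_{k-j}=c_{j-k}-\alpha_kc_j-\sum_{l=1}^{k-1}h^{(k)}_{k-l}c_{j-l}.
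\end{equation*}
Multiplying by $\alpha_k$ and adding $e^{(k)}_j$ gives \eqref{resid}. Finally,
$e^{(m)}_j=U(\{-j/n\})$ is non-negative and vanishes for all $j\geq1$. The claims
on the residuals follow from \eqref{resid} by downward induction.
\end{proof}

The first consequence is that the part of the kernel beyond two intervals can be
removed without changing $\rho(1)$ and without increasing any autocorrelation.

\begin{proposition}
\label{prop:trunc}
For every lattice kernel $H$ there is a lattice kernel $\bar H$, carried by
$(0,2]$, whose autocorrelation satisfies $\bar\rho(1)=\rho(1)$ and
$\bar\rho(t)\leq\rho(t)$ for all $t$.
\end{proposition}

\begin{proof}
Put $k=2n$. Adding zero coefficients, we may assume that $m\geq k$. Let
$\bar H=\sum_{j=1}^kh^{(k)}_j\delta_{j/n}$, let $(\bar c_j)$ be its covariance
sequence, and put $\Delta_j=c_j/c_0-\bar c_j/\bar c_0$. This sequence is even,
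$\Delta_0=0$, and
\begin{equation*}
\Delta_j=\sum_{l=1}^kh^{(k)}_l\Delta_{j-l}+\frac{e^{(k)}_j}{c_0},\qquad j\geq1.
\end{equation*}
The last term vanishes for $j\leq k$. Hence
$\max_{|j|\leq k}|\Delta_j|\leq\eta_k\max_{|j|\leq k}|\Delta_j|$, so that
$\Delta_j=0$ for $|j|\leq k$. Since the residuals are non-negative, induction on
$j$ gives $\Delta_j\geq0$ for all $j$. Thus $\bar c/\bar c_0\leq c/c_0$, with
equality on $[-2,2]$. The claim follows because $C_1(0)$ and $C_1(1)$ depend only
on the restriction of $c$ to $[-2,2]$.
\end{proof}

\subsection{Removing the exponential decay}

For fixed $y>0$ we consider the covariance of counts produced by a damped cosine:
\begin{equation}
\Gamma_\omega(t):=\int_{\mathbb{R}}(1-|t-s|)_+\,e^{-y|s|}\cos(\omega s)\,\dd s,
\qquad\omega,t\in\mathbb{R}.
\label{Gamma}
\end{equation}

\begin{proposition}
\label{prop:tilt}
Let $H$ be a kernel measure and let $y>0$ satisfy $\int e^{ys}H(\dd s)\leq1$.
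\begin{itemize}
\item[(a)] The measure $e^{y|s|}c(\dd s)$ is positive definite. That is,
$\int\varphi(s)e^{y|s|}c(\dd s)\geq0$ for every even, continuous and compactly
supported $\varphi$ with $\widehat\varphi\geq0$.
\item[(b)] Let $\beta_1,\ldots,\beta_k$ and $t_1,\ldots,t_k$ be real numbers. If
$\sum_l\beta_l\Gamma_\omega(t_l)\geq0$ for every $\omega\in\mathbb{R}$, then
$\sum_l\beta_l\rho(t_l)\geq0$.
\end{itemize}
\end{proposition}

\begin{proof}
We first take a lattice kernel and a number $\zeta\geq1$ with
$\sum_jh_j\zeta^j<1$, and prove that
\begin{equation}
\sum_{j\in\mathbb{Z}}c_j\zeta^{|j|}e^{\ii j\theta}\geq0,
\qquad\theta\in\mathbb{R}.
\label{latticepd}
\end{equation}
The series converges absolutely, since $(c_j)$ is even and
$\sum_jc_j\zeta^j=(1-\sum_jh_j\zeta^j)^{-1}(1-\sum_jh_j\zeta^{-j})^{-1}$. For the
same reason the series
\begin{equation*}
F_k(z):=\sum_{j\geq1}e^{(k)}_{k+j}z^j,\qquad
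G_k(z):=\sum_{j\geq0}e^{(k)}_{-j}z^j
\end{equation*}
converge for $|z|\leq\zeta$. Their coefficients are non-negative by Lemma
\ref{lem:levinson}. From \eqref{resid} and $e^{(k)}_k=0$ we obtain Schur's
recursion
\begin{equation}
(1-\alpha_k^2)F_{k-1}=z\,(F_k+\alpha_kG_k),\qquad
(1-\alpha_k^2)G_{k-1}=G_k+\alpha_kF_k,\qquad1\leq k\leq m.
\label{schur}
\end{equation}
At its two ends we have
\begin{equation*}
F_0(z)=\sum_{j\geq1}c_jz^j,\qquad G_0=c_0+F_0,\qquad F_m=0,\qquad
G_m(z)=\Bigl(1-\sum_jh_jz^j\Bigr)^{-1}.
\end{equation*}

We go through the recursion upwards at $z=\zeta$. All terms are non-negative and
$\zeta\geq1$, so
\begin{equation*}
(1-\alpha_k^2)\bigl(G_{k-1}(\zeta)-F_{k-1}(\zeta)\bigr)
\leq(1-\alpha_k)\bigl(G_k(\zeta)-F_k(\zeta)\bigr).
\end{equation*}
As $G_0-F_0=c_0>0$, it follows that
$\sigma_k:=F_k(\zeta)/G_k(\zeta)\in[0,1)$ for every $k$.

We now go downwards and show that $G_k(z)\neq0$ and
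$|F_k(z)/G_k(z)|\leq\sigma_k$ whenever $|z|\leq\zeta$. This is clear for $k=m$.
Suppose that it holds for some $k\geq1$, and put $w=F_k(z)/G_k(z)$. Then
$|w|<1$, so $G_{k-1}(z)\neq0$ by \eqref{schur}. Moreover,
\begin{equation*}
1-\Bigl|\frac{w+\alpha_k}{1+\alpha_kw}\Bigr|^2
=\frac{(1-\alpha_k^2)(1-|w|^2)}{|1+\alpha_kw|^2}
\geq\frac{(1-\alpha_k^2)(1-\sigma_k^2)}{(1+\alpha_k\sigma_k)^2}
=1-\Bigl(\frac{\sigma_k+\alpha_k}{1+\alpha_k\sigma_k}\Bigr)^2.
\end{equation*}
Hence $|F_{k-1}(z)/G_{k-1}(z)|\leq
\zeta(\sigma_k+\alpha_k)/(1+\alpha_k\sigma_k)=\sigma_{k-1}$. At $k=0$ we get
$|F_0|\leq|c_0+F_0|$, that is, $c_0+2\re F_0\geq0$. Taking
$z=\zeta e^{\ii\theta}$ proves \eqref{latticepd}.

Now let $H$, $y$ and $\varphi$ be as in (a), and fix $0<y'<y$. Then
$\int e^{y's}H(\dd s)<1$, so the lattice approximations satisfy
\begin{equation*}
\int e^{y's}H_n(\dd s)\leq e^{y'/n}\int e^{y's}H(\dd s)<1
\end{equation*}
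for large $n$. The function $\varphi$ is positive definite, hence so is its
restriction to $n^{-1}\mathbb{Z}$. Therefore the trigonometric polynomial
$\sum_j\varphi(j/n)e^{\ii j\theta}$ is non-negative. By Parseval's identity and
\eqref{latticepd} with $\zeta=e^{y'/n}$, the function $\varphi(s)e^{y'|s|}$ has a
non-negative integral against the covariance measure of $H_n$. Letting
$n\to\infty$ and then $y'\uparrow y$ proves (a).

For (b), apply (a) to the even part of
$s\mapsto e^{-y|s|}\sum_l\beta_l(1-|t_l-s|)_+$. Its Fourier transform is
$\sum_l\beta_l\Gamma_\omega(t_l)$, and its integral against $e^{y|s|}c(\dd s)$ is
$\sum_l\beta_lC_1(t_l)$.
\end{proof}

\section{Bounds for the autocorrelation}
\label{sec:bounds}

By Proposition \ref{prop:tilt}, we need inequalities for $\Gamma_\omega$ that are
uniform in $\omega$. Put
\begin{equation*}
D(\omega):=R(y)\Gamma_\omega(0)-\Gamma_\omega(1),\qquad
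\kappa(y):=1-(1+y)e^{-y}>0.
\end{equation*}
The next lemma is proved in \ref{app}.

\begin{lemma}
\label{lem:cos}
Let $y>0$ and $\omega\in\mathbb{R}$.
\begin{itemize}
\item[(a)] For $t\geq1$ we have
$e^{y(t-1)}\Gamma_\omega(t)\leq R(y)\Gamma_\omega(0)$.
\item[(b)] For $t\in\mathbb{R}$ we have
$\bigl|\Gamma_\omega(t)-\frac{y^2}{y^2+\omega^2}\Gamma_0(t)\bigr|
\leq2\kappa(y)^{-2}D(\omega)$.
\item[(c)] There is an absolute constant $K_1$ such that, for $y\leq2$ and
$1\leq t\leq3$,
\begin{equation*}
\Gamma_\omega(1)-e^{y(t-1)}\Gamma_\omega(t)\leq K_1y^{-1/2}D(\omega).
\end{equation*}
\end{itemize}
\end{lemma}

When Proposition \ref{prop:tilt}(b) is applied to an inequality that contains
$D(\omega)$, this term becomes $R(y)-\rho(1)$.

\subsection{Upper bound for a given decay rate}

\begin{proposition}
\label{prop:upper}
Let $H$ be a kernel measure and let $y>0$ satisfy $\int e^{ys}H(\dd s)\leq1$.
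Then $\rho(1)<R(y)$ and
\begin{equation}
\rho(d)\leq R(y)e^{-y(d-1)},\qquad d\geq1.
\label{upper}
\end{equation}
For every $d\geq1$, the right-hand side is the supremum of $\rho(d)$ over Hawkes
processes with decay rate $y$. The pairs $(\rho(1),y^*)$ of Hawkes processes with
$y^*>0$ form exactly the set $\{(r,y):y>0,\ 0<r<R(y)\}$, and each pair is attained
by an exponential kernel.
\end{proposition}

\begin{proof}
Inequality \eqref{upper} follows from Lemma \ref{lem:cos}(a) and Proposition
\ref{prop:tilt}(b). Suppose that $\rho(1)=R(y)$. By Lemma \ref{lem:cos}(b), for
each $t$ the quantity
$|\Gamma_\omega(t)\Gamma_0(0)-\Gamma_\omega(0)\Gamma_0(t)|$ is at most a constant,
independent of $\omega$, times $D(\omega)$. Proposition \ref{prop:tilt}(b),
applied with both signs, gives $\rho(t)=\Gamma_0(t)/\Gamma_0(0)$ for all $t$.
Taking Fourier transforms, $f$ is proportional to $(y^2+\omega^2)^{-1}$, which
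contradicts $f\geq1/4$. The remaining claims follow from \eqref{expacf}.
\end{proof}

\begin{remark}
For a CARMA(p,q)-Hawkes process, $U-\delta_0$ has density
$\mathbf{b}^\top e^{\tilde{\mathbf{A}}s}\mathbf{e}$, where
$\tilde{\mathbf{A}}=\mathbf{A}+\mathbf{e}\mathbf{b}^\top$. Hence \eqref{upper}
holds whenever all eigenvalues of $\tilde{\mathbf{A}}$ have real part at most
$-y$, whatever the orders $p$ and $q$.
\end{remark}

\subsection{Lower bound for a given lag-one autocorrelation}

The decay rate alone gives no lower bound at a finite lag, because the slowest
term of $\rho$ may have an arbitrarily small coefficient. We first bound $\rho$
from below near the origin, and then propagate the bound with \eqref{YW}.

\begin{lemma}
\label{lem:near}
For every kernel measure with $\rho(1)=r$ and every $|t|\leq1$,
\begin{equation*}
\rho(t)\geq1-\sqrt{1-r}=\frac{r}{1+\sqrt{1-r}}\geq\frac r2.
\end{equation*}
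\end{lemma}

\begin{proof}
We may take $0<t\leq1$. By \eqref{fourier} and the Cauchy--Schwarz inequality,
\begin{equation*}
\bigl(C_1(0)-C_1(t)\bigr)^2
\leq\bigl(C_1(0)-C_1(1)\bigr)\bigl(C_t(0)-C_t(t)\bigr).
\end{equation*}
Since $c\geq0$, we have $C_t(t)\geq0$ and $C_t(0)\leq C_1(0)$. Thus
$(1-\rho(t))^2\leq1-r$.
\end{proof}

\begin{lemma}
\label{lem:min}
Let $H$ be a lattice kernel carried by $(0,2]$, and let $y>0$ satisfy
$\int e^{ys}H(\dd s)=1$.
\begin{itemize}
\item[(a)] If $t\geq a\geq-1$, then
$e^{yt}\rho(t)\geq\min_{a\leq s\leq a+2}e^{ys}\rho(s)$.
\item[(b)] Let $s,\beta\geq0$. If $\rho(t+s)\geq\beta\rho(t)$ for all
$t\in[-1-s,1]$, then this holds for all $t\in\mathbb{R}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{YW}, for $t>a+2$ the value $e^{yt}\rho(t)$ is an average of values of
the same function on $[t-2,t-1/n]$. Induction in steps of length $1/n$ gives (a).

For (b), put $g(t)=\rho(t+s)-\beta\rho(t)$, which is a bounded function. By
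\eqref{YW} and the evenness of $\rho$, we have $g(t)=\int g(t-u)H(\dd u)$ for
$t\geq1$, and $g(t)=\int g(t+u)H(\dd u)$ for $t\leq-1-s$. If $\inf g$ were
negative, these identities and the hypothesis would give
$g\geq H((0,2])\inf g$ everywhere. This is impossible because $H((0,2])<1$.
\end{proof}

We can now prove the main result.

\begin{proposition}
\label{prop:lower}
There is an absolute constant $K$ with the following property. Consider a Hawkes
process that satisfies Assumption \ref{ass}, and put $r=\rho(1)$ and
$x=R^{-1}(r)$. Then
\begin{align}
\rho(d)&\geq\bigl(1-\sqrt{1-r}\bigr)e^{-x(d+1)}&&\text{for all }d\geq1,
\label{lower1}\\
\rho(d)&\geq re^{-x(d-1)}&&\text{for all }d>K/\sqrt{1-r}.
\label{lower2}
\end{align}
\end{proposition}

\begin{proof}
Take $K=\max\{3000,50K_1\}$, with $K_1$ from Lemma \ref{lem:cos}(c). Both bounds
pass to the limit along the lattice approximations, since $R^{-1}$ is continuous
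and the condition on $d$ in \eqref{lower2} is strict. It is therefore enough to
treat lattice kernels with $0<r<1$. By Proposition \ref{prop:trunc} we may assume
that $H$ is carried by $(0,2]$.

As $r>0$, we have $H\neq0$, so there is a $y>0$ with $\int e^{ys}H(\dd s)=1$.
Proposition \ref{prop:upper} gives $r<R(y)$, and hence $\varepsilon:=x-y>0$.
Lemma \ref{lem:min}(a) with $a=-1$ and Lemma \ref{lem:near} give
\begin{equation}
\rho(d)\geq\bigl(1-\sqrt{1-r}\bigr)e^{-y(d+1)},
\label{crude}
\end{equation}
which proves \eqref{lower1}.

Now let $d>K/\sqrt{1-r}$. Since $1-\sqrt{1-r}\geq re^{-\sqrt{1-r}}$, inequality
\eqref{crude} implies \eqref{lower2} when $\varepsilon(d+1)\geq2x+\sqrt{1-r}$. We
may thus assume the opposite inequality. By \eqref{xr} we have $1-r\leq2x$, so
$\varepsilon\leq(2x+1-r)/K\leq4x/K$. Consequently
\begin{equation}
y\geq\frac x2\geq\frac{1-r}{4},\qquad\varepsilon\leq\frac{8y}{K}.
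\label{small}
\end{equation}
Write $R(y)-r=\nu r$. By Lemma \ref{lem:R},
\begin{equation}
\nu=\frac{\phi(x)-\phi(y)}{\phi(y)}\leq\frac{2\varepsilon}{1+2y/3}
\leq\min\Bigl\{2\varepsilon,\frac{3\varepsilon}{y}\Bigr\}.
\label{nu}
\end{equation}
By Lemma \ref{lem:min}(a) with $a=1$, inequality \eqref{lower2} will follow from
\begin{equation}
e^{y(t-1)}\rho(t)\geq re^{-\varepsilon(d-1)},\qquad1\leq t\leq3.
\label{goal}
\end{equation}
We distinguish two cases.

\emph{Case $y\leq2$.} Lemma \ref{lem:cos}(c) and Proposition \ref{prop:tilt}(b)
give
\begin{equation*}
e^{y(t-1)}\rho(t)\geq r\bigl(1-K_1y^{-1/2}\nu\bigr),\qquad1\leq t\leq3.
\end{equation*}
By \eqref{small} and \eqref{nu},
\begin{equation*}
K_1y^{-1/2}\nu\leq2K_1\varepsilon y^{-1/2}
\leq\min\Bigl\{\frac{16\sqrt2K_1}{K},\frac{4K_1\varepsilon}{\sqrt{1-r}}\Bigr\}
\leq\min\Bigl\{\frac12,\frac{\varepsilon(d-1)}{2}\Bigr\}.
\end{equation*}
Since $1-a\geq e^{-2a}$ for $0\leq a\leq1/2$, we obtain \eqref{goal}.

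\emph{Case $y>2$.} Let $0\leq s\leq1/y$. Definition \eqref{Gamma} shows that
$\Gamma_0(t)\leq e^{ys}\Gamma_0(t+s)$ for all $t$. As $\kappa(y)\geq1/2$, Lemma
\ref{lem:cos}(b) gives
\begin{equation*}
\Gamma_\omega(t)-e^{ys}\Gamma_\omega(t+s)\leq8(1+e)D(\omega)\leq30D(\omega).
\end{equation*}
By Proposition \ref{prop:tilt}(b), $\rho(t)-e^{ys}\rho(t+s)\leq30\nu r$ for all
$t$. We claim that
\begin{equation}
e^{ys}\rho(t+s)\geq(1-60\nu)\rho(t),\qquad t\in\mathbb{R}.
\label{shift}
\end{equation}
Here $60\nu\leq1440/K\leq1/2$ by \eqref{small} and \eqref{nu}. By Lemma
\ref{lem:min}(b) it suffices to consider $t\in[-1-s,1]$, and we may assume that
$\rho(t)\geq e^{ys}\rho(t+s)$. One of the points $t$ and $t+s$ lies in $[-1,1]$,
so Lemma \ref{lem:near} gives $\rho(t)\geq r/2$. Hence
$30\nu r\leq60\nu\rho(t)$, which proves \eqref{shift}.

For $1\leq t\leq3$, put $k=\lceil2y\rceil\leq3y$ and $s=(t-1)/k$. Applying
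\eqref{shift} $k$ times, starting from the point $1$, we find
\begin{equation*}
e^{y(t-1)}\rho(t)\geq r(1-60\nu)^k\geq re^{-360y\nu}\geq re^{-1080\varepsilon}.
\end{equation*}
Since $d-1\geq1080$, this proves \eqref{goal}.
\end{proof}

\begin{remark}
Non-negativity of the covariance measure is not enough for a bound of this kind.
Replace each point $T$ of a Poisson process by a Poisson number of independent
uniform points in $[T,T+1]$. The resulting cluster process has $\rho(1)>0$ and
$\rho(d)=0$ for all $d\geq2$.
\end{remark}

\subsection{Extreme values in the CARMA(p,q)-Hawkes family}

\begin{proposition}
\label{prop:range}
Let $0<r<1$ and $x=R^{-1}(r)$. Let $\mathcal{H}_r$ be either the class of all
Hawkes processes with $\rho(1)=r$, or its subclass of CARMA(p,q)-Hawkes processes
of arbitrary orders.
\begin{itemize}
\item[(a)] For $d>K/\sqrt{1-r}$ we have
$\inf_{\mathcal{H}_r}\rho(d)=re^{-x(d-1)}$. The infimum over the exponential
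kernels in $\mathcal{H}_r$ is the same.
\item[(b)] For every $d\geq1$,
\begin{equation*}
\frac{e^{-2x}}{1+\sqrt{1-r}}\leq
\frac{\inf_{\mathcal{H}_r}\rho(d)}{re^{-x(d-1)}}\leq1.
\end{equation*}
In particular, the ratio tends to one as $r\to1$, uniformly in $d$.
\item[(c)] For every $d\geq2$ we have $\sup_{\mathcal{H}_r}\rho(d)=1$.
\end{itemize}
\end{proposition}

\begin{proof}
For each $0<y<x$ we have $r<R(y)$. By \eqref{expacf} there is then an exponential
kernel with $\rho(d)=re^{-y(d-1)}$ for all $d\geq1$. Letting $y\uparrow x$ and
using Proposition \ref{prop:lower} gives (a) and (b).

For (c), fix $0<a<1$ and consider $H_\theta=(1-a)\delta_d+\theta\delta_1$ with
$0\leq\theta<a$. By \eqref{YW}, its autocorrelation satisfies
$\rho_\theta(d)\geq1-a$. At $\theta=0$ the measure $c$ is carried by
$d\mathbb{Z}$, so $\rho_0(1)=0$. As $\theta\uparrow a$, every limit point
$(v_0,\ldots,v_d)$ of $(\rho_\theta(0),\ldots,\rho_\theta(d))$ satisfies $v_0=1$
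and
\begin{equation*}
v_k=(1-a)v_{d-k}+av_{k-1},\qquad1\leq k\leq d.
\end{equation*}
If the smallest entry occurs at some $k\geq1$, it also occurs at $k-1$. It
therefore equals $v_0=1$, and we can choose $\theta_*<a$ with
$\rho_{\theta_*}(1)>r$.

For $u\in\{1,d\}$, replace $\delta_u$ by the law of a sum of $n$ independent
exponential variables with rates in $[n/u,n/u+1]$, all $2n$ rates being distinct.
These laws converge weakly to $\delta_u$. The resulting kernel is non-negative,
and its Laplace transform is a strictly proper rational function with distinct
negative poles. It is thus a CARMA(p,q)-Hawkes kernel. For large $n$ its lag-one
autocorrelation is below $r$ at $\theta=0$ and above $r$ at $\theta=\theta_*$, so
it equals $r$ at some $\theta_n\in(0,\theta_*)$. Along a subsequence on which
$\theta_n$ converges, the autocorrelation at lag $d$ has a limit of at least
$1-a$. Since $a$ is arbitrary, (c) follows.
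\end{proof}

\section{Applications}
\label{sec:appl}

\subsection{A CAR(2) autocorrelation that no Hawkes process approaches}

A stationary CAR(2) process, driven by a L\'evy process with finite variance and
with autoregressive roots $-\beta$ and $-2\beta$, has autocorrelation
$2e^{-\beta d}-e^{-2\beta d}$. For $e^{-\beta}=0.9$ this equals $0.99$ at lag $1$
and is less than $0.07$ at lag $32$.

For a Hawkes process with $\rho(1)=0.99$, inequality \eqref{xr} gives
$x\leq1/66$. Then \eqref{lower1} gives
\begin{equation*}
\rho(32)\geq0.9\,e^{-1/2}>0.54.
\end{equation*}
The bound is continuous in $\rho(1)$. Hence this CAR(2) autocorrelation is not a
pointwise limit of autocorrelations of CARMA(p,q)-Hawkes counts, even if the
orders and the interval length are allowed to vary. In particular, a least
squares fit to its first $32$ lags, of the kind used by \cite{mercuri2022},
leaves an error bounded away from zero uniformly in $p$ and $q$.

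\subsection{A lower bound for the branching ratio}

Let $I$ be the ratio of the variance to the mean of $N(0,1]$. By \eqref{cov},
$I=C_1(0)$. \cite{hardiman2014} observe that $(1-\eta)^{-2}\geq I$. Knowledge of
the lag-one autocorrelation improves this inequality by a factor that is
unbounded as $r\to1$.

\begin{proposition}
Under Assumption \ref{ass}, with $r=\rho(1)$ and $x=R^{-1}(r)$,
\begin{equation}
\frac{1}{I(1-\eta)^2}\geq1+2r+
\frac{2\bigl(1-\sqrt{1-r}\bigr)e^{-3x}}{1-e^{-x}}.
\label{branch}
\end{equation}
As $r\to1$, both the right-hand side and the infimum of the left-hand side over
$\mathcal{H}_r$ are asymptotic to $4/(3(1-r))$.
\end{proposition}

\begin{proof}
We have $\sum_{d\in\mathbb{Z}}C_1(d)=c(\mathbb{R})=(1-\eta)^{-2}$, so the
left-hand side equals $1+2\sum_{d\geq1}\rho(d)$. Summing \eqref{lower1} over
$d\geq2$ gives \eqref{branch}. The exponential kernels in the proof of
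Proposition \ref{prop:range} show that the infimum is at most $1+2r/(1-e^{-x})$.
By Lemma \ref{lem:R}, $x\sim\frac32(1-r)$ as $r\to1$, and the last claim follows.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Within stationary univariate linear Hawkes models with a non-negative kernel, the
exponential kernel already attains every possible pair of a lag-one
autocorrelation and a positive decay rate. It approaches the largest
autocorrelation at every lag for a given positive decay rate. For a given lag-one
autocorrelation $r$, it approaches the smallest autocorrelation at every lag
$d>K/\sqrt{1-r}$. At these lags, higher CARMA orders extend the range of
$\rho(d)$ only upwards.

For $2\leq d\leq K/\sqrt{1-r}$ we have determined the infimum only up to the
factor in Proposition \ref{prop:range}(b). We conjecture that \eqref{lower2}
holds for all $d\geq2$.

\begin{thebibliography}{99}

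\bibitem[Aigner and Chavez-Demoulin(2022)]{aigner2022}
Aigner, M., Chavez-Demoulin, V., 2022. Linear prediction of point process times
and marks. arXiv:2205.09238.

\bibitem[Bacry and Muzy(2016)]{bacry2016}
Bacry, E., Muzy, J.-F., 2016. First- and second-order statistics characterization
of Hawkes processes and non-parametric estimation. IEEE Transactions on
Information Theory 62, 2184--2202.

\bibitem[Bingham(2012)]{bingham2012}
Bingham, N.H., 2012. Szeg\H{o}'s theorem and its probabilistic descendants.
Probability Surveys 9, 287--324.

\bibitem[Cheysson and Lang(2022)]{cheysson2022}
Cheysson, F., Lang, G., 2022. Spectral estimation of Hawkes processes from count
data. Annals of Statistics 50, 1722--1746.

\bibitem[Da Fonseca and Zaatour(2014)]{dafonseca2014}
Da Fonseca, J., Zaatour, R., 2014. Hawkes process: fast calibration, application
to trade clustering, and diffusive limit. Journal of Futures Markets 34,
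548--579.

\bibitem[Daley and Vere-Jones(2003)]{daley2003}
Daley, D.J., Vere-Jones, D., 2003. An Introduction to the Theory of Point
Processes, Volume I, second edition. Springer, New York.

\bibitem[Hardiman and Bouchaud(2014)]{hardiman2014}
Hardiman, S.J., Bouchaud, J.-P., 2014. Branching-ratio approximation for the
self-exciting Hawkes process. Physical Review E 90, 062807.

\bibitem[Hawkes(1971)]{hawkes1971}
Hawkes, A.G., 1971. Spectra of some self-exciting and mutually exciting point
processes. Biometrika 58, 83--90.

\bibitem[Herrera-Mar\'in(2026)]{herrera2026}
Herrera-Mar\'in, M., 2026. Minimax and adaptive inference for branching ratios
under long memory. arXiv:2609.38267.

\bibitem[Hillairet and R\'eveillac(2023)]{hillairet2023}
Hillairet, C., R\'eveillac, A., 2023. Explicit correlations for the Hawkes
processes. arXiv:2304.02376.

\bibitem[Kirchner(2016)]{kirchner2016}
Kirchner, M., 2016. Hawkes and INAR($\infty$) processes. Stochastic Processes and
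their Applications 126, 2494--2525.

\bibitem[Mercuri et~al.(2022)]{mercuri2022}
Mercuri, L., Perchiazzo, A., Rroji, E., 2022. A Hawkes model with CARMA(p,q)
intensity. arXiv:2208.02659.

\bibitem[Schur(1917)]{schur1917}
Schur, I., 1917. \"Uber Potenzreihen, die im Innern des Einheitskreises
beschr\"ankt sind. Journal f\"ur die reine und angewandte Mathematik 147,
205--232.

\bibitem[Simon(2005)]{simon2005}
Simon, B., 2005. Orthogonal Polynomials on the Unit Circle, Part 1: Classical
Theory. American Mathematical Society, Providence.

\end{thebibliography}

\appendix

\section{Proof of the inequalities for damped cosines}
\label{app}

We prove Lemma \ref{lem:cos}. Write
\begin{equation*}
z=y+\ii\omega,\qquad v=1-\cos\omega,\qquad
J_s=\int_0^se^{-zu}\dd u,\qquad J=J_1,\qquad R=R(y).
\end{equation*}
The function $(e^{-z|t|}+z|t|)/z^2$ has second derivative $e^{-z|t|}$. Taking its
second difference with step one, we obtain
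\begin{equation}
\Gamma_\omega(t)=\re\left[\frac2z(1-|t|)_+
+\frac{e^{-z|t+1|}-2e^{-z|t|}+e^{-z|t-1|}}{z^2}\right].
\label{A1}
\end{equation}
In particular $R=\Gamma_0(1)/\Gamma_0(0)$, and
\begin{equation}
e^{y(t-1)}\Gamma_\omega(t)=\re\bigl(J^2e^{-\ii\omega(t-1)}\bigr),\qquad t\geq1.
\label{A2}
\end{equation}
For $a,b\geq0$ we have
\begin{equation*}
e^{-y|a-b|}=e^{-y(a+b)}+2y\int_0^{\min\{a,b\}}e^{-y(a-s)}e^{-y(b-s)}\dd s.
\end{equation*}
Multiplying by $e^{-\ii\omega(a-b)}$ and integrating over $[0,1]^2$ gives
\begin{equation}
\Gamma_\omega(0)=|J|^2+2y\int_0^1|J_s|^2\dd s,\qquad\text{where}\quad
|J_s|^2=\frac{4e^{-ys}}{|z|^2}
\Bigl(\sinh^2\frac{ys}{2}+\sin^2\frac{\omega s}{2}\Bigr).
\label{A3}
\end{equation}

\begin{proof}[Proof of (a)]
Put
\begin{equation*}
M=\int_0^1e^{-ys}\frac{\sinh^2(ys/2)}{\sinh^2(y/2)}\,\dd s,\qquad
L(\omega)=\int_0^1e^{-ys}\sin^2\frac{\omega s}{2}\,\dd s.
\end{equation*}
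At $\omega=0$, equations \eqref{A2} and \eqref{A3} give $1/R=1+2ye^yM$. Using
\eqref{A3} again, we find
\begin{equation*}
P(\omega):=R\,\Gamma_\omega(0)-|J|^2
=\frac{8yR}{|z|^2}\Bigl(L(\omega)-M\sin^2\frac\omega2\Bigr).
\end{equation*}
By \eqref{A2} it suffices to show that $P\geq0$. The convexity of $\sinh$ on
$[0,\infty)$ gives $M\leq\int_0^1e^{-ys}s^2\dd s$.

If $|\omega|\leq\pi$, then $|\sin(\omega s/2)|\geq s|\sin(\omega/2)|$ for
$0\leq s\leq1$ by concavity, and so $P(\omega)\geq0$.

Let $|\omega|\geq\pi$. We have $\sin\theta/\theta\leq1-\theta^2/\pi^2$ for
$|\theta|\leq\pi$, by the product formula for the sine, and
$\sin\theta/\theta\leq1/(2\pi)<1/6$ for $|\theta|\geq\pi$. Hence, for $0<a\leq1$,
\begin{equation*}
\int_0^a\sin^2\frac{\omega s}{2}\,\dd s
=\frac a2\Bigl(1-\frac{\sin\omega a}{\omega a}\Bigr)
\geq\frac{5a^3}{12}=\frac54\int_0^as^2\dd s.
\end{equation*}
On $[0,1]$ the function $e^{-ys}$ is a positive mixture of the indicators of the
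intervals $[0,a]$. Therefore $L(\omega)\geq5M/4$, and
\begin{equation}
P(\omega)\geq\frac{2yRM}{|z|^2}=\frac{e^{-y}(1-R)}{|z|^2}>0,
\qquad|\omega|\geq\pi.
\label{A4}
\end{equation}
This proves (a).
\end{proof}

For the other two parts we note that, by \eqref{A2},
\begin{equation}
D(\omega)=P(\omega)+|J|^2-\re(J^2)=P(\omega)+2(\im J)^2.
\label{A5}
\end{equation}
Moreover $-|z|^2\im J=\omega(1-e^{-y}\cos\omega)-ye^{-y}\sin\omega$. Since
$|\sin\omega|\leq|\omega|$, it follows that
\begin{equation}
|\im J|\geq\frac{|\omega|}{|z|^2}\bigl(\kappa(y)+e^{-y}v\bigr).
\label{A6}
\end{equation}

\begin{proof}[Proof of (b)]
As $\re(2/z)=(y^2/|z|^2)(2/y)$, formula \eqref{A1} gives
\begin{equation*}
\Gamma_\omega(t)-\frac{y^2}{|z|^2}\Gamma_0(t)=\psi(t+1)-2\psi(t)+\psi(t-1),
\end{equation*}
where, with $\theta=\arg z$,
\begin{equation*}
\psi(t)=\re\frac{e^{-z|t|}}{z^2}-\frac{e^{-y|t|}}{|z|^2}
=-\frac{2e^{-y|t|}}{|z|^2}\sin^2\Bigl(\theta+\frac{\omega|t|}{2}\Bigr).
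\end{equation*}
We have
\begin{equation*}
\Bigl|\sin\Bigl(\theta+\frac{\omega|t|}{2}\Bigr)\Bigr|
\leq|\sin\theta|+\frac{|\omega t|}{2}\cos\theta
=\frac{|\omega|}{|z|}\Bigl(1+\frac{y|t|}{2}\Bigr)
\leq\frac{|\omega|}{|z|}e^{y|t|/2}.
\end{equation*}
Thus $-2\omega^2/|z|^4\leq\psi\leq0$, and the second difference of $\psi$ is at
most $4\omega^2/|z|^4$ in absolute value. On the other hand, \eqref{A5} and
\eqref{A6} give $D(\omega)\geq2\kappa(y)^2\omega^2/|z|^4$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $y\leq2$ and $1\leq t\leq3$, and put $W=Je^{-\ii\omega(t-1)/2}$. Then
$|W|=|J|$ and $|\im W|\leq|\im J|+|J|\min\{1,|\omega|\}$. By \eqref{A2} and
\eqref{A5},
\begin{equation*}
\Gamma_\omega(1)-e^{y(t-1)}\Gamma_\omega(t)=2(\im W)^2-2(\im J)^2
\leq D(\omega)+4|J|^2\min\{1,\omega^2\}.
\end{equation*}
Since $y\leq2$, it remains to bound $|J|^2\min\{1,\omega^2\}$ by an absolute
constant times $y^{-1/2}D(\omega)$. This is trivial for $\omega=0$.

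If $0<|\omega|\leq\pi$, then $|J|\leq1$ and
\begin{equation*}
|\im J|=\int_0^1e^{-ys}\sin(|\omega|s)\,\dd s
\geq\frac{e^{-2}v}{|\omega|}\geq\frac{2e^{-2}}{\pi^2}|\omega|.
\end{equation*}
By \eqref{A5}, $|J|^2\omega^2\leq(e^4\pi^4/8)D(\omega)$.

If $|\omega|\geq\pi$, then $|z|^2\leq2\omega^2$. Lemma \ref{lem:R} gives
$1-R\geq2y/(3+2y)\geq2y/7$. By \eqref{A4}, \eqref{A5} and \eqref{A6},
\begin{equation*}
|z|^2D(\omega)\geq e^{-y}(1-R)+e^{-2y}v^2\geq e^{-4}(y+v^2).
\end{equation*}
Using $y^{3/2}\leq3$ and $2v\sqrt y\leq y+v^2$, we also have
\begin{equation*}
|z|^2|J|^2=(1-e^{-y})^2+2e^{-y}v\leq y^2+2v\leq4y^{-1/2}(y+v^2).
\end{equation*}
Hence $|J|^2\leq4e^4y^{-1/2}D(\omega)$, which completes the proof.
\end{proof}

\end{document}
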